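# The Cost of Measuring Mechanistic Priors from Short Treatment Courses

Claude

*Autonomous unpublished manuscript*

## Abstract

The mechanistic information of a model is the mutual information between the arm it recommends and the patient's optimal arm. It is currently estimated from patients whose optimal arm is known, yet finding that arm among $K$ takes order $K$ treatment cycles. We ask whether much shorter courses suffice, and determine the cost under a gap condition. Suppose the mean rewards lie in $[0,1]$, the best arm leads by $\Delta$, and $L=\lfloor 1/\Delta\rfloor$. With Gaussian rewards, $L$ cycles per patient identify the mechanistic information exactly, however large $K$ is, and $L-1$ cycles do not. With binary rewards, $\Theta(\log K)$ cycles are necessary and sufficient for accurate estimation. For courses of $N$ cycles with $\log K\lesssim N\le K$, the minimax number of patients at inverse-polylogarithmic accuracy is $\tilde\Theta(K^2(K/N)^{2L-2})$. Learning the hybrid prior itself takes $\tilde\Theta(K^2(K/N)^{2L-1})$ patients, so evaluating a model is polynomially cheaper than calibrating it. The results extend to gap profiles that allow near-ties, and the lower bounds cover adaptive studies.

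## 1 Introduction

A mechanistic model recommends an arm $\hat\pi$ to a patient whose optimal arm is $\pi^*$. Shufaro, Benor and Mannor (2026) score such a model by its *mechanistic information* $R_{\rm mech}=I(\pi^*;\hat\pi)$. They deploy it through the *hybrid prior*, the law of $\pi^*$ given $\hat\pi$. Building on Russo and Van Roy (2016), they bound Bayesian regret in terms of the entropy that this prior leaves unresolved.

Both objects depend on a label that nobody observes. Those authors compute them from simulated patients with known optimal arms, and note that real dose–response records would need a reference model to supply the labels. Labelling by experiment is usually out of reach, because it takes $\Theta(K/\Delta^2)$ cycles at gap $\Delta$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). In a course of $N\ll K$ cycles, a patient may well never receive the optimal arm.

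However, $R_{\rm mech}$ describes a population. Can many short courses measure it, with no labels and no reference model? The nearest known result is discouraging. Even the probability that *some* arm among $K$ works cannot be approximated from marginals of order $o(\sqrt K)$ (Linial and Nisan, 1990).

We show that a gap condition removes this barrier. Inclusion–exclusion can then be restricted to sequences of arms with well-separated increasing means, which we call *ladders*. Ladders are short, and two integers describing them determine the cycles and the patients that a study needs.

### 1.1 Contributions

**Ladder estimator.** From a few small tournaments on one patient, we construct a signed estimate of the indicator of that patient's optimal arm.

**Matched sample-size bounds.** Theorems 1 and 2 give the number of patients needed for $R_{\rm mech}$ and for the hybrid prior, up to logarithmic factors. The two costs differ by a factor $K/N$.

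**Identification thresholds.** Theorem 3 gives the exact number of cycles that identifies both objects under Gaussian rewards. Theorem 4 covers courses shorter than $\log K$.

**Paper organization.** Section 2 defines the problem and the ladders. Section 3 treats the regime where polynomially many patients suffice, and Section 4 treats shorter courses. All proofs are in the appendices.

## 2 Setting

### 2.1 Population studies

A patient is a pair $(\theta,\hat\pi)\in[0,1]^K\times[K]$ drawn from an unknown population $\rho$. Here $\theta_k$ is the mean reward of arm $k$, and $\pi^*=\arg\max_k\theta_k$. A cycle on arm $k$ returns an independent reward, either $\mathrm{Bernoulli}(\theta_k)$ or $\mathcal N(\theta_k,\sigma_\xi^2)$ with known $\sigma_\xi>0$.

A *study* treats $n$ independent patients one after another. For each it sees $\hat\pi$ and runs at most $N$ cycles. Its choices may be randomized and may depend on everything observed so far.

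The table $T(k,j)=\Pr(\pi^*=k,\hat\pi=j)$ determines the marginal $\mu$ of $\pi^*$, the hybrid prior, and $R_{\rm mech}$. Write $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$ for the ordered means.

**Assumption 1 (Gap profile).** There are known numbers $0<\Delta_1\le\dots\le\Delta_r=\Delta<1$, with $r<K$ and $\Delta_i:=\Delta$ for $i>r$, such that almost surely
$$\theta_{(1)}-\theta_{(i+1)}\ge\Delta_i\qquad(1\le i<K).$$

The case $r=1$ is the usual gap condition. A larger $r$ allows $r$ arms to be nearly tied at the top. Nothing else is assumed about $\rho$.

**Definition 1 (Study size).** Let $n_T(N,\varepsilon)$ be the least $n$ for which some study estimates $T$ to $\ell_1$ error $\varepsilon$, with probability at least $2/3$, under every population satisfying Assumption 1. Define $n_R(N,\varepsilon)$ likewise for estimating $R_{\rm mech}$ to within $\varepsilon$ nats.

Constants $c,C>0$ depend only on the gap profile and $\sigma_\xi$, and may change between occurrences. In Theorems 1, 2 and 4, $K$ exceeds such a constant.

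### 2.2 Ladders

**Definition 2 (Ladder).** A sequence of arms $(k_1,\dots,k_i)$ is a *ladder* for $\theta$ if $\theta_{k_1}\ge\Delta$ and $\theta_{k_{j'}}-\theta_{k_j}\ge\Delta_{j'-j}$ for all $j<j'$.

By induction, rung $j$ of a ladder has mean at least $h_j$, where
$$h_1=\Delta,\qquad h_j=\max_{1\le i<j}\,(h_{j-i}+\Delta_i).$$
Define
$$m=\#\{j:h_j\le1\},\qquad m'=\#\{j:h_j\le1-\Delta\},\qquad \kappa=m+m'.$$
A ladder has at most $m$ rungs. Every rung after the first $m'$ is one of the patient's top $r$ arms. Since $h_{j+1}\le h_j+\Delta\le h_{j+r}$, we have $m'<m\le r\lfloor1/\Delta\rfloor$, however small $\Delta_1$ is. For $r=1$,
$$m=\lfloor1/\Delta\rfloor,\qquad \kappa=2\lfloor1/\Delta\rfloor-1 .$$

**Proposition 1 (Ladder identity).** Under Assumption 1, for every $w:[K]\to\mathbb R$ with $w(\pi^*)=1$ and every arm $k$,
$$\mathbf 1\{\pi^*=k\}=\sum_{i=1}^m(-1)^{i-1}\sum_{\substack{\text{ladders }(k_1,\dots,k_i)\\ k_1=k}}\ \prod_{j=1}^i w(k_j).\tag{1}$$

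With $w\equiv1$, each term involves at most $m$ arms, although the left side compares all $K$. The freedom to choose $w$ is what later gives the optimal variance. The proof is in Appendix A.

**Running Example 1 (5-FU dosing).** The dosing example of Shufaro et al. (2026) has $K=8$ doses and uses a gap of $0.2$. If every patient has this gap, then $m=5$ and $m'=4$. Consider a patient with means $0.3$, $0.6$ and $0.9$ on three doses and $0$ elsewhere. The ladders starting at the first dose are $(0.3)$, $(0.3,0.6)$, $(0.3,0.9)$ and $(0.3,0.6,0.9)$. Their signs sum to zero, as (1) requires.

## 3 Polynomial Regime

### 3.1 Lower and upper bounds

Both theorems hold for Gaussian and for Bernoulli rewards.

**Theorem 1 (Lower bounds).** For $1\le N\le K$ and $0<\varepsilon\le c$,
$$n_T\ge \frac{cK^2}{\varepsilon^2}\Big(\frac KN\Big)^{\kappa},\qquad n_R\ge c\,K^{2-C\varepsilon^{1/3}}\Big(\frac KN\Big)^{\kappa-1}.$$
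These bounds hold even if each cycle reveals the mean of its arm exactly.

**Theorem 2 (Upper bounds).** For $C\log K\le N\le K$ and $1/K\le\varepsilon\le1$,
$$n_T\le \frac{CK^2}{\varepsilon^2}\Big(\frac{K\log K}N\Big)^{\kappa},\qquad n_R\le \frac{CK^2\log^4K}{\varepsilon^4}\Big(\frac{K\log K}N\Big)^{\kappa-1}.$$

The bounds on $n_T$ match up to powers of $\log K$ throughout their common range. At accuracy $\varepsilon=(\log K)^{-3}$ the bounds on $n_R$ match as well:
$$n_T=\tilde\Theta\big(K^2(K/N)^{\kappa}\big),\qquad n_R=\tilde\Theta\big(K^2(K/N)^{\kappa-1}\big).\tag{2}$$
The factor $K^2$ would be paid even with labels. The power of $K/N$ is the price of not having them. The proofs are in Appendix B.

### 3.2 The ladder estimator

Suppose for now that means can be read exactly. Fix an integer $1\le b\le K$ and set $\beta=b/K$. For each patient:

1. Draw independent uniform $b$-subsets $G_1,\dots,G_m$ of the arms. Let $k_i$ be the best arm of $G_i$, breaking ties by index.
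2. Let $\ell$ be the largest $i$ for which $(k_1,\dots,k_i)$ is a ladder, or $0$ if there is none.
3. Record the label $k_1$ with weight $\omega=\sum_{i=1}^{\ell}(-1)^{i-1}\beta^{-i}$.

For small $\beta$ the recorded label is usually wrong, but the wrong labels cancel in expectation. The weighted empirical table is therefore unbiased for $T$.

To estimate $R_{\rm mech}$, we first learn $\mu$ and sample a few arms from it. We then learn only their rows of $T$, by forcing each sampled arm into $G_1$. This saves the factor $K/N$.

**Running Example 2 (Exponents).** At gap $0.2$, the exponents of $K/N$ in (2) are $9$ for the table and $8$ for $R_{\rm mech}$. Suppose instead that two doses may nearly tie, with $\Delta_1=0.01$ and $\Delta_2=0.3$. The lowest rungs are then $0.3,0.31,0.6,0.61,0.9,0.91$, and the exponents are $10$ and $9$. These figures describe scaling in $K$ and are not cohort sizes for $K=8$.

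## 4 Identification from Very Short Courses

Two populations are *$N$-indistinguishable* if every study with $N$ cycles per patient has the same data distribution under both.

**Theorem 3 (Exact threshold).** Let the rewards be Gaussian and $K>\max\{m,r\}$.

(a) Two $m$-indistinguishable populations satisfying Assumption 1 have the same table $T$, and hence the same $R_{\rm mech}$.

(b) There are two $(m-1)$-indistinguishable populations satisfying Assumption 1 whose mechanistic informations are $0$ and $2^{1-m}\log(K-m+1)$.

**Remark 1.** Identification does not need a uniform positive $\Delta_1$. If the best arm is unique and $\theta_{(1)}-\theta_{(r+1)}\ge\Delta$, then $r\lfloor1/\Delta\rfloor$ cycles suffice.

**Running Example 3 (Five cycles).** With $K=8$, gap $0.2$ and Gaussian rewards, five cycles identify $R_{\rm mech}$. With four cycles, no cohort can always distinguish $R_{\rm mech}=0$ from $\frac1{16}\log4\approx0.087$ nats.

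The next theorem covers the range between $m$ and $\log K$.

**Theorem 4 (Logarithmic barrier).** Let $1/K\le\varepsilon\le c$.

(a) For Bernoulli rewards and $N\le c\log K$, there are two $N$-indistinguishable populations satisfying Assumption 1 whose mechanistic informations differ by at least $\frac13\log K$. In particular, $n_R=\infty$.

(b) For Gaussian rewards and $m\le N\le K$,
$$\log n_R=\Theta\Big(\log K\cdot\log\big(2+\tfrac{\log K}{N}\big)\Big).$$

Thus a Gaussian study of the shortest possible length needs $K^{\Theta(\log\log K)}$ patients. The proofs for this section are in Appendix C.

## 5 Related Work

**Learning populations.** Tian et al. (2017) and Vinayak et al. (2019) recover the distribution of coin biases from a few tosses per coin. The multivariate theorem of Tian et al. samples every coordinate of every individual, which here would require $N\ge K$. Wang et al. (2022) estimate functionals of a population of scalar means by adaptive sampling. Kong et al. (2020) estimate the value of an optimal linear policy from less data than learning it requires. In our problem almost every coordinate of each patient is unobserved.

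**Inclusion–exclusion.** Linial and Nisan (1990) established the $\sqrt K$ barrier for unions, and Bogdanov et al. (2019) give quantitative indistinguishability bounds above it. The cancellation in Proposition 1 is the classical cone argument for shortened inclusion–exclusion formulas (Narushima, 1982; Naiman and Wynn, 1997). Isolation gives low-degree polynomials for OR in a related way (Aspnes et al., 1994). What is new here is the connection to gap profiles, the variance-optimal estimator, and the matching lower bounds.

**Estimating information.** With labels, the problem is entropy estimation on $K^2$ symbols (Valiant and Valiant, 2011; Wu and Yang, 2016). We borrow moment matching from that literature, and Hermite estimators from Cai and Low (2011). Our weights are inverse-probability weights in the sense of Horvitz and Thompson (1952).

## 6 Discussion

Under a gap condition, mechanistic information can be measured from ordinary rewards, even when almost no patient ever receives the optimal arm. The longest ladder fixes the course length under Gaussian rewards, and $m+m'$ fixes the polynomial cost in patients. A study that only has to evaluate a model saves one factor of $K/N$ over a study that has to build its hybrid prior.

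**Limitations.** We do not optimize logarithmic factors or the dependence of constants on the profile. At fixed accuracy, the lower bound on $n_R$ loses a factor $K^{C\varepsilon^{1/3}}$. The gap assumption must hold for nearly everyone: if a fraction $\eta$ of patients violates it, our bound on the bias of the table is $\eta(1+m\beta^{-m})$. The hard populations are not unimodal in the dose, so a trusted dose–response shape may lower the cost. Means are assumed constant over a course.

## A Additional Details for Section 2

### A.1 Proof of Proposition 1

We prove a version with soft thresholds, which Appendix C also uses. For $d\ge1$, let $u_d:[-1,1]\to[0,1]$ equal $0$ on $[-1,0]$ and $1$ on $[\Delta_d,1]$. Put
$$W_u(x_1,\dots,x_i)=u_r(x_1)\prod_{j<j'}u_{j'-j}(x_{j'}-x_j).$$
We claim that
$$\mathbf 1\{\pi^*=k\}=\sum_{i\ge1}(-1)^{i-1}\sum_{k_1=k,\ k_2,\dots,k_i}W_u(\theta_{k_1},\dots,\theta_{k_i})\prod_jw(k_j).\tag{3}$$
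The choice $u_d(y)=\mathbf 1\{y\ge\Delta_d\}$ gives (1).

Only sequences with strictly increasing means contribute. If $k=\pi^*$, the only such sequence is $(\pi^*)$. Its term is $1$, because $\theta_{\pi^*}\ge\theta_{(r+1)}+\Delta\ge\Delta$.

If $k\ne\pi^*$, pair each increasing sequence $(k_1,\dots,k_i)$ that avoids $\pi^*$ with $(k_1,\dots,k_i,\pi^*)$. This pairs all increasing sequences that start at $k$. At least $i+1-j$ arms lie strictly above $k_j$, so $\theta_{\pi^*}-\theta_{k_j}\ge\Delta_{i+1-j}$. Every factor introduced by appending $\pi^*$ is therefore $1$, and the two terms cancel. ∎

### A.2 Two elementary facts

*Slack.* There is $s\in(0,\Delta_1)$ such that the profile $(\Delta_i-s)$ has the same $m$ and $m'$. Indeed, each $h_j$ is continuous and nondecreasing in the profile, and the inequalities $h_{m+1}>1$ and $h_{m'+1}+\Delta>1$ are strict.

*Continuity of entropy.* Let $p,q$ be distributions on at most $K^2$ points, and let $\delta=\|p-q\|_1$. The standard bound $|H(p)-H(q)|\le\delta\log(K^2/\delta)$ for $\delta\le1/2$ implies, for all $\delta$,
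$$|H(p)-H(q)|\le C(\delta+K^{-3})\log K.\tag{4}$$
The same bound follows for the mutual informations of two tables.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let each cycle reveal the exact mean, which can only help the study. We may assume that no arm is probed twice on the same patient.

**The populations.** Take disjoint blocks $B_1,\dots,B_m$ of $M=2\lfloor K/(2m)\rfloor$ arms each. An *active* arm of $B_i$ has mean $h_i$ if $i<m$, and mean $1$ if $i=m$. All other arms have mean $0$. Split $B_1$ into pairs $\{a^+,a^-\}$. A *cell* $v=(a,j)$ consists of a pair and a recommendation, and it carries a parameter $z_v\in[-1,1]$. There are $MK/2$ cells.

Under $\rho_z$, the recommendation $j$ is uniform on $[K]$. The patient has one of two types, each with probability $1/2$.

- *Parity type.* Each block $i\ge2$ is switched on by a fair coin, and then has one uniformly chosen active arm. Let $\chi=1$ if an even number of blocks is switched on, and $\chi=-1$ otherwise. Exactly one arm of $B_1$ is active, and it is $a^\pm$ with probability $(1\pm\chi z_{aj})/M$.
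- *Cover type.* In blocks $i\le m'$, arms are active independently with probability $1/(2N)$. Each block $i>m'$ has one uniformly chosen active arm.

If $m=1$, we use only the parity type and call this the *one-block family*.

Both types satisfy Assumption 1. For the parity type, the active arms form a ladder. For the cover type, the active arms of blocks $i>m'$ form a ladder ending at $1$, and all other means are at most $1-\Delta$.

If $N>M/4$, then $K/N$ is bounded. In that case we use the one-block family, with its active arm at mean $1$, and reveal all of $\theta$.

In every case $p_0=\Pr(\pi^*\in B_1)$ is $2^{-m}$ or $1$, and
$$T(a^\pm,j)=p_0\,\frac{1\pm z_{aj}}{MK}.\tag{5}$$
The remaining entries of $T$ depend on neither $z$ nor $j$.

**Information in one patient.** Fix a deterministic protocol for one patient. Let $p_z(y)$ be the probability of the transcript $y$, which includes $j$. It is affine in $z$; write $\partial_vp(y)$ for the coefficient of $z_v$. Define
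$$J_v=\sum_{y:\ \partial_vp(y)\ne0}\ \sup_{z:\,|z_v|\le1/2}\frac{(\partial_vp(y))^2}{p_z(y)},\qquad \lambda=\frac NK .$$

**Lemma 1.** For every protocol, $\max_vJ_v\le C\lambda^{\kappa-1}/K^2$ and $\sum_vJ_v\le C\lambda^\kappa$.

*Proof.* If $N>M/4$, then directly $J_v\le4/(MK)$, which suffices. So let $N\le M/4$.

A transcript specifies $j$, the probed sets $S_i\subseteq B_i$, and the sets $F_i\subseteq S_i$ found active. Because the protocol is deterministic, the transcript occurs exactly when the patient agrees with these observations. Let $U_i$ be a uniform singleton in $B_i$. Up to a constant factor, $K\partial_{aj}p(y)$ equals
$$\frac{\mathbf 1\{\{a^+\}\cap S_1=F_1\}-\mathbf 1\{\{a^-\}\cap S_1=F_1\}}{M}\ \prod_{i\ge2}\Big(\mathbf 1\{F_i=\emptyset\}-\Pr(U_i\cap S_i=F_i)\Big).$$
This vanishes unless pair $a$ is probed, $F_1\subseteq\{a^+,a^-\}$, and every $f_i=|F_i|$ is at most $1$. The factor for block $i\ge2$ is $|S_i|/M$ if $f_i=0$, and $-1/M$ if $f_i=1$. With $g=\sum_{i\ge2}f_i$, we get
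$$K|\partial_vp(y)|\le C\lambda^mN^{-1-g}.$$

On such a transcript, the cover type gives each block $i\le m'$ probability at least $cN^{-f_i}$. It gives each block $i>m'$ probability at least $c\lambda N^{-f_i}$. Hence
$$Kp_z(y)\ge c\lambda^{m-m'}N^{-f_1-g}.$$
This also holds when $m=1$. There $Kp_z(y)\ge1/(2M)$ if $f_1=1$, and $Kp_z(y)\ge1-2N/M\ge1/2$ if $f_1=0$. Therefore
$$\frac{(\partial_vp(y))^2}{p_z(y)}\le\frac CK\,\lambda^\kappa N^{f_1-2-g}.\tag{6}$$

It remains to count transcripts for each $g<m$. Fix a cell. A relevant transcript is determined by $F_1$ and the $g$ times at which other active arms are found. So there are at most $3N^g$ of them, and (6) gives $J_v\le C\lambda^\kappa/(KN)=C\lambda^{\kappa-1}/K^2$.

Now fix only $j$. At most $N^{g+1}$ transcripts have $f_1=1$, and each is relevant to one cell. At most $N^g$ have $f_1=0$, and each is relevant to at most $N$ cells. Summing (6) over these and over $j$ gives $\sum_vJ_v\le C\lambda^\kappa$. ∎

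The lemma applies to each patient conditionally on the earlier patients and on the study's randomness. Write $\mathbb P_z$ for the law of the whole study.

**The table.** Put $t=10\varepsilon/p_0\le1/2$, and draw the $z_v$ independently and uniformly from $\{\pm t\}$. Let $z^v$ be $z$ with cell $v$ flipped. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and Lemma 1 give
$$\sum_v\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^v})\le Cnt^2\lambda^\kappa.$$
If $n\le cK^2\lambda^{-\kappa}/t^2$, Pinsker's inequality makes the total variation at most $0.1$ on average over cells. Any guess of the signs of $z$ then errs on an expected fraction of at least $0.45$.

Given an estimate $\hat T$, guess the sign of $\hat T(a^+,j)-\hat T(a^-,j)$. By (5), $\|\hat T-T\|_1$ is at least $p_0t$ times the fraction of wrong signs. A successful study would thus err on an expected fraction of at most $0.1+1/3<0.45$. This proves the bound on $n_T$.

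**The mechanistic information.** Let
$$\phi(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]\in[0,z^2],$$
and let $\bar z_a=\frac1K\sum_jz_{aj}$. By (5),
$$R_{\rm mech}=\frac{2p_0}M\sum_a\Big[\frac1K\sum_j\phi(z_{aj})-\phi(\bar z_a)\Big].\tag{7}$$

Fix an integer $1\le D\le\log K$. Let $\nu_\pm$ be the law of $\cos x$ when $x$ has density $(1\pm\cos2Dx)/\pi$ on $[0,\pi]$. Both laws are symmetric, and their moments of order below $2D$ agree. Multiplying the series
$$\log(1+\cos x)=-\log2+2\sum_{i\ge1}\frac{(-1)^{i-1}}i\cos ix$$
by $1+\cos x$ and reading off the coefficient of $\cos 2Dx$ gives
$$\int\phi\,d\nu_+-\int\phi\,d\nu_-=\frac1{D(4D^2-1)}\ge\frac1{4D^3}.$$
Draw the cells independently from $\nu_\pm$. By (7), $\mathbb E|R_{\rm mech}-p_0\int\phi\,d\nu_\pm|\le C/K$. So a study with accuracy $\varepsilon\le p_0/(16D^3)$ would distinguish the two mixtures with advantage at least $1/3-O(D^3/K)$.

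We compare the mixtures one cell at a time. Fix all other cells, and let $F(z_v)$ be the probability of some event of the study. This is a polynomial in $z_v$. Let $p^0$ be the one-patient law at $z_v=0$. For complex $\zeta$, Cauchy–Schwarz and $\sum_y\partial_vp(y)=0$ give
$$\sum_y|p^0(y)+\zeta\,\partial_vp(y)|\le(1+|\zeta|^2J_v)^{1/2}.$$
Summing over patients from the last to the first, we obtain
$$|F(\zeta)|\le e^{u|\zeta|^2/2},\qquad u=Cn\lambda^{\kappa-1}/K^2 .$$
Cauchy's estimate at radius $u^{-1/2}$ bounds the $i$th coefficient of $F$ by $\sqrt e\,u^{i/2}$. For $u\le1/4$, moment matching then gives $|\int F\,d(\nu_+-\nu_-)|\le7u^D$.

There are at most $K^2$ cells. If $u\le K^{-2/D}/100$, the two mixtures are within total variation $0.07$, a contradiction. Hence $n_R\ge cK^{2-2/D}\lambda^{1-\kappa}$. Taking $D=\min\{\lfloor(c/\varepsilon)^{1/3}\rfloor,\lfloor\log K\rfloor\}$ finishes the proof. ∎

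### B.2 Proof of Theorem 2

**Removing the noise.** To read a mean, pull the arm $\lceil C\log K\rceil$ times and clip the average to $[0,1]$. Reuse this value if the arm is read again. For the analysis, draw these values $\tilde\theta_k$ in advance for all arms.

Our studies use polynomially many patients. So for a large enough constant, with probability $1-o(1)$, all of them satisfy $\|\tilde\theta-\theta\|_\infty\le s/2$. When this holds, $\tilde\theta$ has the same best arm as $\theta$ and satisfies the profile $(\Delta_i-s)$. When it fails, replace $\tilde\theta$ by $\theta$ in the analysis.

By A.2, we may therefore assume exact readings, at the cost of $o(1)$ in success probability. Take $b=\lfloor N/(m\lceil C\log K\rceil)\rfloor\ge1$, so that $\beta\ge cN/(K\log K)$.

**Moments of the weight.** Given $\theta$, put $w(k)=\Pr(k_1=k)/\beta$. The best arm wins exactly when it is sampled, so $w(\pi^*)=1$. The $k_i$ are independent, and Proposition 1 gives
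$$\mathbb E[\omega\mathbf 1\{k_1=k\}\mid\theta]=\mathbf 1\{\pi^*=k\}.$$
Each rung $j>m'$ must be among the top $r$ arms, so $\Pr(\ell\ge i)\le(r\beta)^{(i-m')_+}$. Also $|\omega|\le m\beta^{-\ell}$. Since $2i-(i-m')_+\le\kappa$ for $i\le m$,
$$\mathbb E\omega^2\le m^2\sum_{i=1}^m\beta^{-2i}(r\beta)^{(i-m')_+}\le V:=C\beta^{-\kappa}.$$

**The table.** Let $\hat T(k,j)$ be the average of $\omega\mathbf 1\{k_1=k,\hat\pi=j\}$ over $n$ patients. Cauchy–Schwarz over the $K^2$ entries gives $\mathbb E\|\hat T-T\|_1\le K\sqrt{V/n}$. Markov's inequality yields the bound on $n_T$.

**The mechanistic information.** Let $q_k$ be the law of $\hat\pi$ given $\pi^*=k$, so that
$$R_{\rm mech}=H(\hat\pi)-\sum_k\mu_kH(q_k).$$
Put $\eta=c\varepsilon/\log K$.

First use $n_1=\lceil KV/\eta^2\rceil$ patients. Projecting the weighted label frequencies onto the simplex in $\ell_1$ gives $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|_1\le2\eta$. By (4), the same patients give $H(\hat\pi)$ with expected error $C\eta\log K$.

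Next, for an arm $k$, define a *focused* protocol. Condition $G_1$ on containing $k$, and record $X_k=\beta\omega\mathbf 1\{k_1=k\}$. The conditioning event has probability $\beta$ and contains $\{k_1=k\}$. Hence
$$\mathbb E[X_k\mid\theta]=\mathbf 1\{\pi^*=k\},\qquad \sum_k\mathbb EX_k^2\le\beta V .$$
With $n_2=\lceil K^2\beta V/\eta^2\rceil$ patients, this protocol estimates row $k$ of $T$. Its expected $\ell_1$ error is $e_k\le(K\,\mathbb EX_k^2/n_2)^{1/2}$, so $\sum_ke_k\le\eta$.

Normalize the positive part of the estimated row to get $\hat q_k$, using the uniform law if the positive part is zero. Then $\mu_k\mathbb E\|\hat q_k-q_k\|_1\le2e_k$. By (4),
$$\sum_k\mu_k\,\mathbb E|H(\hat q_k)-H(q_k)|\le C\eta\log K.$$

Finally, draw $\lceil\eta^{-2}\rceil$ arms independently from $\hat\mu$. Run the focused protocol on fresh patients for each, and average the values $H(\hat q_k)$. These lie in $[0,\log K]$. So using $\hat\mu$ in place of $\mu$ adds at most $2\eta\log K$ to the expected error, and sampling adds at most $\eta\log K$.

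For small $c$, the total expected error is at most $\varepsilon/4$. Since $K\beta\ge1$, the study uses at most $CK^2\beta V/\eta^4$ patients, as claimed. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

(a) Pull $m$ independent uniform arms. Given $\hat\pi$ and the arms, the law of the rewards is the law of their means convolved with a Gaussian. The Gaussian characteristic function has no zeros, so the law of the means is determined. Taking expectations in (1) with $w\equiv1$ expresses $T$ through these laws.

For Remark 1, run the pairing of A.1 with $u_d(y)=\mathbf 1\{y>0\}$ for $d<r$, and $u_d(y)=\mathbf 1\{y\ge\Delta\}$ for $d\ge r$. A contributing sequence starts at mean at least $\Delta$ and gains at least $\Delta$ every $r$ steps. So it has at most $r\lfloor1/\Delta\rfloor$ terms.

(b) Let $B$ be a set of $K-m+1$ arms, and let $\hat\pi$ be uniform on $B$. Switch the other $m-1$ arms on by independent fair coins. When on, they have means $h_2,\dots,h_m$. Exactly one arm of $B$ has mean $h_1$, and all remaining means are $0$. Assumption 1 holds as for the parity type in B.1.

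In the first population, the active arm of $B$ is uniform if an even number of the other arms is on, and equals $\hat\pi$ otherwise. The second population exchanges these two rules.

A set of $m-1$ arms either avoids $B$ or omits one of the coins. In the latter case the parity is uniform given the coins in the set. So in both cases the means of the set have the same law under the two populations, given $\hat\pi$. The likelihood of an $(m-1)$-cycle transcript depends on at most $m-1$ means, so the populations are indistinguishable.

The optimum lies in $B$ exactly when all coins are off, which has probability $2^{1-m}$. It is then independent of $\hat\pi$ in the first population and equal to $\hat\pi$ in the second. Otherwise it is independent of $\hat\pi$ in both. This gives the stated values. ∎

### C.2 Proof of Theorem 4

**Lemma 2.** For $D=\lfloor c\log K\rfloor$, there are two populations satisfying Assumption 1 with the following properties. They have the same law of $\hat\pi$. Given $\hat\pi$, they have the same moments of $\theta$ up to total degree $D$. Their mechanistic informations differ by at least $\frac13\log K$.

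*Proof.* Arrange $B=\{2,\dots,K\}$ in a cycle, put $M=K-1$, and let $\hat\pi=j$ be uniform on $B$. We define two signal populations, both with $\theta=\Delta e_k$ for a random $k$. In $\rho^0$, $k$ is uniform on $B$. In $\rho^1$, it is uniform on the $\lceil\sqrt M\rceil$ arms starting at $j$. Their mechanistic informations differ by $(\frac12-o(1))\log K$.

Given $j$, their difference is $\tau=\sum_ka_k\delta_{\Delta e_k}$, where $\sum_ka_k=0$ and $\|a\|_2\le M^{-1/4}$. We construct a small signed measure with the same moments as $\tau$.

Consider Lagrange extrapolation from $D+1$ equally spaced nodes spanning a subinterval of $[0,1]$ of length $\gamma$. At any point of $[0,1]$, its weights have total absolute value at most $(2D/\gamma)^D/D!\le(2e/\gamma)^D$. Put $\gamma=(1-\Delta)/2$. We obtain three signed measures of norm at most $C^D$ that agree with their targets on polynomials of degree at most $D$:

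- $\alpha$ on $[1-\gamma,1]$, with target $\delta_0$;
- $\sigma$ on $[0,\gamma]$, with target $\delta_\Delta-\delta_0$;
- $\psi$ on $[1/2,1]$, with target $\delta_0$.

Let $\nu_q=(1-q)\delta_0+q|\sigma|/\|\sigma\|$. Writing $\sigma^{(k)}$ for $\sigma$ placed on arm $k$, define
$$\tau_q=\sum_{k\in B}a_k\,\sigma^{(k)}\otimes\nu_q^{\otimes(B\setminus k)},\qquad \tau'=\alpha^{(1)}\otimes\int\tau_q\,\psi(dq).$$
The integral against $\tau_q$ of a monomial of degree at most $D$ is a polynomial in $q$ of degree at most $D$. Together with $\sum_k a_k=0$, this shows that $\tau'$ and $\tau$ have the same moments up to degree $D$.

With respect to $\nu_q^{\otimes B}$, the measure $\tau_q$ has density $\sum_ka_k\frac{d\sigma}{d\nu_q}(\theta_k)$. The terms $\frac{d\sigma}{d\nu_q}(\theta_k)$ are independent and centered, and for $q\ge1/2$ they are bounded by $2\|\sigma\|$. Thus $\|\tau_q\|\le2\|\sigma\|\|a\|_2$. For small $c$,
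$$\|\tau'\|\le C^DM^{-1/4}\le K^{-1/8}.$$

On the support of $\tau'$, arm $1$ leads by at least $1-2\gamma=\Delta$. For each $j$, add the positive part of $\tau'$ to $\rho^0$, add its negative part to $\rho^1$, and normalize. The two parts have equal mass, so the moments now agree. Each table moves by at most $K^{-1/8}$ in $\ell_1$, and (4) completes the proof. ∎

**Part (a).** The probability of an $N$-cycle Bernoulli transcript is a polynomial in $\theta$ of degree at most $N$. Apply Lemma 2.

**Part (b), lower bound.** Fix $\hat\pi$ and a one-patient protocol, and let $f(\theta)$ be the probability of an event. A Gaussian density with complex mean $x$ has $L^1$ norm $\exp((\operatorname{Im}x)^2/2\sigma_\xi^2)$. Integrating the rewards from last to first shows that $f$ is entire, with
$$|f(\zeta\theta)|\le\exp\big(N|\zeta|^2/2\sigma_\xi^2\big)\qquad(\zeta\in\mathbb C,\ \theta\in[0,1]^K).$$
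By Cauchy's estimate, the homogeneous part of $f$ of degree $i$ is at most $(eN/(i\sigma_\xi^2))^{i/2}$ in absolute value on the cube.

Suppose $N\le c'\log K$ for a sufficiently small $c'$. Then one patient separates the populations of Lemma 2 by total variation at most $2(eN/(D\sigma_\xi^2))^{D/2}$. Replacing patients one at a time multiplies this by at most $n$. Hence $n_R\ge\frac16(D\sigma_\xi^2/(eN))^{D/2}$, as required. For larger $N$, Theorem 1 gives $\log n_R\ge\log K$, which suffices.

**Part (b), upper bound.** Now let $D=\lceil C\log K\rceil$, and define the polynomials
$$\tilde u_d(y)=\Pr\Big(\mathrm{Bin}\big(D,\tfrac{1+y}2\big)\ge D\,\tfrac{1+\Delta_d-s/2}2\Big).$$
Let $u_d$ equal $0$ for $y\le\Delta_d-s$, equal $1$ for $y\ge\Delta_d$, and equal $\tilde u_d$ in between. Hoeffding's inequality gives $|u_d-\tilde u_d|\le e^{-Ds^2/8}$ on $[-1,1]$.

By A.2, the terms of (3) with $i>m$ vanish. Take $w\equiv1$ and replace $u$ by $\tilde u$ in the remaining terms. Summed over $k$, the error is at most $CK^me^{-Ds^2/8}\le K^{-3}$. Each polynomial $W_{\tilde u}$ has degree at most $CD$, and its coefficients have total absolute value at most $C^D$.

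Draw $k_1,\dots,k_m$ independently and uniformly, and pull each $\lfloor N/m\rfloor$ times. For an average $Y\sim\mathcal N(x,v)$ with $x\in[0,1]$, the Hermite statistic $v^{i/2}\mathrm{He}_i(Y/\sqrt v)$ has mean $x^i$. Its second moment is
$$\sum_{l=0}^i\binom il^2l!\,v^lx^{2(i-l)}\le(1+iv)^i .$$
Here $v\le C/N$. Products of these statistics give an unbiased estimate $\hat W_i$ of $W_{\tilde u}(\theta_{k_1},\dots,\theta_{k_i})$, with second moment at most $C^D(1+CD/N)^{CD}$.

Record the label $k_1$ with weight $\sum_{i\le m}(-1)^{i-1}K^i\hat W_i$. Averaging over
$$n=\exp\Big(C\log K\cdot\log\big(2+\tfrac{\log K}N\big)\Big)$$
patients estimates $T$ with expected $\ell_1$ error at most $2K^{-3}$. Project onto the simplex, and apply (4) and Markov's inequality. ∎
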